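# 3-Sums and the Size of Integral TDI Systems for the Triangle-Free Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendali, Mahjoub and Mailfert (J. Comb. Optim., vol. 6, pp. 359–381, 2002) introduced a restricted 3-sum of graphs under which the triangle-free subgraph polytope is described by mixing one inequality from each piece. They proved that total dual integrality (TDI) is preserved when the inequalities to be mixed are scaled to have coefficient 1 on the common triangle. We give tight bounds, for the same 3-sum, on TDI systems with *integer* coefficients. For every $d$, one 3-sum of a suitable fixed graph with a chain of $n$ wheels gives a polytope that has $O(n^2)$ facets but needs $\Omega(n^d)$ inequalities in any integral TDI system. For graphs with at most $m$ edges built from three fixed graphs, the worst case is $2^{\Theta(m^2)}$ inequalities. Some of these graphs need $m^{\Theta(m)}$ inequalities although their facets are polynomial in number and have polynomially bounded coefficients. On the same class, it is co-NP-complete to decide whether an inequality, given in binary, is needed.

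**Keywords:** 3-sum, triangle-free subgraph, TDI, Schrijver system, Hilbert basis, lower bound

## 1. Introduction

Suppose that a graph $G$ is obtained by identifying a triangle of a graph $G_1$ with a triangle of a graph $G_2$. Under a local condition on the two triangles, Bendali et al. (2002) showed that the triangle-free subgraph polytope of $G$ is described by the inequalities of the pieces together with *mixed constraints*, each formed from one inequality of each piece. They also showed that this operation preserves total dual integrality. In this paper, a *3-sum* is always a sum of their kind; the definition is recalled in Section 3.1. We study how far their theorem on total dual integrality can be extended.

For a graph $G=(V,E)$ and $T\subseteq E$, let $\chi^T$ be the incidence vector of $T$. The triangle-free subgraph polytope is

$$P_\Delta(G)=\operatorname{conv}\{\chi^T \mid T\subseteq E \text{ contains no triangle}\}.$$

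It has full dimension. Its facets include the *trivial inequalities* $0\le x(e)\le 1$ and the *triangle inequalities* $x(\Delta)\le 2$; further facets, given by odd wheels, were found by Conforti et al. (1986). Euler and Mahjoub (1991) treated sums along a node or an edge. Mahjoub (1995) obtained a TDI system for the graphs noncontractible to $K_5\setminus e$.

A system $Ax\le b$ is *TDI* if the dual of $\max\{wx\mid Ax\le b\}$ has an integer optimum whenever $w$ is integer and the maximum is finite. Every rational system becomes TDI after division by a suitable integer (Giles and Pulleyblank, 1979). For a combinatorial min–max relation one therefore asks for an *integral* system, that is, one with $A$ integer. A full-dimensional rational polytope has a unique minimal integral TDI system (Schrijver, 1981), called its *Schrijver system*. We write $s(G)$ for the number of inequalities in the Schrijver system of $P_\Delta(G)$.

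Bendali et al. divide each inequality to be mixed by its coefficient on the common triangle. In their application to wheels this coefficient is 1, so their systems are integral. In general they are not. If pairwise mixing also sufficed for integral systems, then $s(G)$ would be $O(s(G_1)s(G_2))$, and graphs with $m$ edges built from finitely many basic graphs would have $s(G)\le 2^{O(m)}$. We show that both bounds fail, and we find the correct ones. Let $\Gamma$ be the class of graphs built by 3-sums from the wheel $W_9$ and two graphs $B_2$ and $B_3$, with 17 and 21 nodes, defined in Section 2. Our results are as follows.

1. If the relevant coefficients in the Schrijver system of one piece are at most $q$, it suffices to mix $q$ inequalities of the other piece (Theorem 4.1). This is tight for *every* piece whose largest such coefficient is $q\ge 2$: its 3-sum with a chain of $n$ wheels has $O(n^2)$ facets and $s=\Theta(n^q)$ (Theorem 4.3). As $q$ can be arbitrarily large, no polynomial in $s(G_1)$ and $s(G_2)$ bounds $s(G)$.
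2. The largest value of $s(G)$ over the graphs of $\Gamma$ with at most $m$ edges is $2^{\Theta(m^2)}$. There are also arbitrarily large graphs in $\Gamma$ with $m^{O(1)}$ facets, facet coefficients $m^{O(1)}$, and $s(G)=m^{\Theta(m)}$ (Theorem 4.4).
3. On $\Gamma$, it is co-NP-complete to decide whether an inequality, given in binary, belongs to the Schrijver system (Theorem 4.5).

These results hold although the graphs of $\Gamma$ have bounded treewidth and all their facets are given by the theorem of Bendali et al.

Schrijver systems have been determined for $b$-matchings (Cook, 1983), $T$-joins (Sebő, 1988) and flow cones of series-parallel graphs (Barbato et al., 2022). These systems may contain redundant inequalities, but their coefficients are $0,\pm1$, so they have $2^{O(m)}$ members. It is classical that a cone with large generators can have a large Hilbert basis. We know of no earlier bound of order $2^{\Omega(m^2)}$ for the polytope of a graph problem. For comparison, a 0–1 polytope of dimension $m$ has only $2^{O(m\log m)}$ facets (Fleiner et al., 2000).

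Recognizing TDI systems is co-NP-complete (Ding et al., 2008; Pap, 2011). So is membership in the Hilbert basis of a cone given by arbitrary equations (see Durand et al., 2002), which is the earlier result closest to Theorem 4.5. In our setting the cone cannot be chosen freely, since it must arise from mixed constraints of three fixed graphs.

Section 2 contains the structural lemmas and the graphs $B_2$ and $B_3$. In Section 3 we compute a normal cone of an iterated 3-sum. The main theorems are proved in Section 4, and Section 5 gives an example and two questions.

We end the introduction with notation. We write $w(T)=\sum_{e\in T}w(e)$, and we extend vectors defined on a subgraph by zeros. For $w\in\mathbb R^E$, let

$$\lambda(w)=\lambda_G(w)=\max\{wx\mid x\in P_\Delta(G)\}.$$

A triangle-free set $T$ is *optimal* for $w$ if $w(T)=\lambda(w)$. A *facet vector* is a vector $a$ with coprime integer entries such that $ax\le\lambda(a)$ defines a facet. It is *proper* if this inequality is neither trivial nor a triangle inequality. A nonzero vector defines a facet if and only if its multiples are the only vectors that give the same weight to all its optimal sets. The wheel $W_9$ consists of a cycle on nine nodes and a center joined to all of them.

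## 2. Structural properties

A *splitting* of an integer vector $w$ is an expression $w=w'+w''$, with $w'$ and $w''$ nonzero integer vectors, such that $\lambda(w)=\lambda(w')+\lambda(w'')$. A nonzero integer vector with no splitting is *irreducible*. The irreducible vectors are thus the members of the minimal Hilbert bases of the normal cones of $P_\Delta(G)$.

We use the theorem of Schrijver (1981) in the following form. *An integral system describing $P_\Delta(G)$ is TDI if and only if it contains $wx\le\lambda(w)$ for every irreducible $w$.* Hence $s(G)$ is the number of irreducible vectors. Moreover, every integer vector $w$ is a sum of irreducible vectors whose values of $\lambda$ add up to $\lambda(w)$.

**Lemma 2.1.** *Let $G$ have $m$ edges.*

(i) *We have $\lambda(w'+w'')\le\lambda(w')+\lambda(w'')$, with equality if and only if some set is optimal for both $w'$ and $w''$. In that case, every set optimal for $w'+w''$ is optimal for both.*

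(ii) *Facet vectors are irreducible.*

(iii) *If $w$ is irreducible and $w\ne\chi^{\{e\}}$, then some optimal set for $w$ avoids $e$.*

(iv) *If the entries of all facet vectors are at most $M$ in absolute value, then those of all irreducible vectors are at most $mM$ in absolute value.*

**Proof:** Statement (i) follows from the definitions.

(ii) By (i), both parts of a splitting of a facet vector would be positive multiples of it. This is impossible, as its entries are coprime.

(iii) Otherwise, every triangle-free set avoiding $e$ has weight at most $\lambda(w)-1$. Then $\lambda(w-\chi^{\{e\}})=\lambda(w)-1$, which gives a splitting.

(iv) Let $w$ be irreducible. By Carathéodory's theorem, $w=\sum_i\mu_i a^i$, where $\mu_i\ge0$ and the $a^i$ are the vectors of at most $m$ facets containing the optimal face of $w$. If some $\mu_i\ge1$, then an optimal set for $w$ is optimal for both $a^i$ and $w-a^i$, so $w=a^i$. Otherwise all $\mu_i<1$, and the bound follows. ∎

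A *site* of a graph is a set $S=\{p,d,d',f,f'\}$ of five edges such that:

- $\{p,d,d'\}$ is a triangle, and $p$ lies in no other triangle;
- $d$ lies in exactly one other triangle, and this is the only triangle containing $f$;
- $d'$ lies in exactly one other triangle, and this is the only triangle containing $f'$.

We call $\{p,d,d'\}$ the *triangle* of the site and $p$ its *free edge*. By Lemma 3.1 of Bendali et al. (2002), a proper facet vector takes the same value on the five edges of a site. In $W_9$, three consecutive edges of the cycle and the two spokes between them form a site. So $W_9$ has three disjoint sites.

**Lemma 2.2.** *Let $a$ be a proper facet vector that is positive on disjoint sites $S_1,\dots,S_r$, with triangles $\Delta_1,\dots,\Delta_r$. Call a set* good *if it is optimal for $a$ and contains two edges of each $\Delta_j$.*

(i) *Each edge of each $S_j$ is avoided by some good set. In particular, each pair of edges of $\Delta_j$ is contained in some good set.*

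(ii) *A vector that gives the same weight to all good sets is a linear combination of $a,\chi^{\Delta_1},\dots,\chi^{\Delta_r}$.*

**Proof:** Write $S_j=\{p_j,d_j,d_j',f_j,f_j'\}$. Let $T$ be optimal for $a$, and suppose that $|T\cap\Delta_j|\le1$. No edge of $S_j$ can be added to $T$. Hence $T\cap\Delta_j=\{p_j\}$ and, since neither $d_j$ nor $d_j'$ can be added, $f_j,f_j'\in T$.

Exchanging $f_j$ for $d_j$, or $f_j'$ for $d_j'$, gives an optimal set with two edges in $\Delta_j$. Nothing changes outside $S_j$. So one exchange at each such site turns any optimal set into a good set.

(i) Let $e\in S_j$. By Lemma 2.1, some optimal set avoids $e$. At least one of the two exchanges at $S_j$ does not introduce $e$, so we can make this set good while still avoiding $e$.

(ii) Let $w$ give weight $\beta$ to all good sets, and put $\kappa_j=w(d_j)-w(f_j)$. Using the first exchange each time, we obtain, for every $T$ optimal for $a$,

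$$w(T)+\sum_j\kappa_j\,(2-|T\cap\Delta_j|)=\beta .$$

Thus $w-\sum_j\kappa_j\chi^{\Delta_j}$ is constant on the facet defined by $a$, and is a multiple of $a$. ∎

We now construct facets with different values on two sites. For $\rho\ge2$, let $H_\rho$ have nodes $c_i$, with $i$ taken modulo $4\rho$, and $h_i$, with $i$ taken modulo 4. Its edges are $c_ic_{i+1}$ and $c_ih_i$ for all $i$, together with $h_0h_2$ and $h_1h_3$. This graph has no triangle.

Replace each of $c_0c_1$ and $h_0h_2$ by a path of three edges, and then add a node $o$ adjacent to all other nodes. The resulting graph $B_\rho$ has $4\rho+9$ nodes and $12\rho+14$ edges. Each of the two paths, with the edges joining its inner nodes to $o$, forms a site. The site that replaces $c_0c_1$ is called *light*, and the other is called *heavy*. They are disjoint.

**Lemma 2.3.** *The graph $B_\rho$ has a proper facet vector with value 1 on the light site and value $\rho$ on the heavy site.*

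**Proof:** Let $H$ be a graph without triangles, and let $\widehat H$ be obtained by adding a node $o$ adjacent to all others. Regard the weight of an edge $ov$ as a weight $w(v)$ on the node $v$. For $X\subseteq V(H)$, put

$$g_w(X)=\sum_{v\in X}w(v)-\sum_{uv\in E(H),\ u,v\in X}w(uv).$$

Let $T(X)$ consist of the edges from $o$ to $X$ and the edges of $H$ with at most one end in $X$. It is triangle-free, and its weight is $w(E(H))+g_w(X)$. Every triangle-free set of $\widehat H$ is contained in some $T(X)$. Therefore a positive vector $w$ defines a facet of $P_\Delta(\widehat H)$ if its multiples are the only vectors $z$ for which $g_z$ is constant on the maximizers of $g_w$.

First take $H=H_\rho$. Let $w$ be $\rho$ on the nodes $h_i$ and the edges $h_0h_2$, $h_1h_3$, and 1 elsewhere. We claim that $g_w(X)\le3\rho$.

Deleting from $X$ a node $c_i$ with a neighbor in $X$ does not decrease $g_w$, so assume there is no such node. The nodes $h_i$ of $X$ contribute $\rho$ for each of the two edges $h_0h_2$, $h_1h_3$ that $X$ meets. The nodes $c_i$ contribute at most $2\rho$. If $X$ meets both edges, then $h_i,h_{i+1}\in X$ for some $i$. In this case the cycle nodes of $X$ lie on the $\rho$ edges $c_jc_{j+1}$ with $j\equiv i+2 \pmod 4$, and contribute at most $\rho$. This proves the claim.

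For every $i$, the following sets attain $3\rho$:

(a) $\{h_{i+2},h_{i+3}\}\cup\{c_j\mid j\equiv i \pmod 4,\ j\ne i\}\cup Y$, where $\emptyset\ne Y\subseteq\{c_i,c_{i+1}\}$;

(b) $\{h_i,h_{i+1}\}\cup\{c_j\mid j\equiv i+2 \pmod 4\}$, with or without $c_i$;

(c) $\{c_j\mid j\not\equiv i \pmod 2\}\cup Y$, where $\emptyset\ne Y\subseteq\{h_i,h_{i+2}\}$.

Suppose that $g_z$ is constant on these sets. From (a) we get $z(c_i)=z(c_{i+1})=z(c_ic_{i+1})$, and from (b) we get $z(c_ih_i)=z(c_i)$. After subtracting a multiple of $w$, we may assume that all these entries are zero. Let $\gamma$ be the constant value of $g_z$. By (c), $z(h_i)=z(h_ih_{i+2})=\gamma$ for all $i$. Then (b) gives $2\gamma=\gamma$, so $z=0$. Hence $w$ defines a facet.

We next use a subdivision argument, as Wolsey (1976) did for stable sets. Let $uv$ be an edge such that one maximizer contains both ends and another contains neither. Replace $uv$ by a path $u,x,y,v$, and give weight $w(uv)$ to $x$, $y$ and the three new edges. For every old set $X$, the best choice of $Y\subseteq\{x,y\}$ gives $X\cup Y$ the value $g_w(X)+w(uv)$. The best choices are $\{x\},\{y\},\{x,y\}$ if $u,v\notin X$, and $\emptyset,\{x\},\{y\}$ if $u,v\in X$.

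Consequently, if $g_z$ is constant on the new maximizers, then

$$z(x)=z(y)=z(xy)=z(ux)=z(yv).$$

Placing this common value on $uv$ gives a vector on the old graph whose function $g$ is constant on the old maximizers. So $z$ is a multiple of the new weight vector, which therefore defines a facet.

By (a), (b) and (c), both $c_0c_1$ and $h_0h_2$ satisfy the assumption on $uv$. Subdividing one does not affect this for the other, since every maximizer extends. Two subdivisions give the required vector. ∎

## 3. Composition of polyhedra

### 3.1. 3-sums

Let $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ be disjoint graphs with sites $S_1$ and $S_2$, whose free edges are $p_1$ and $p_2$. A *3-sum* $G$ at these sites is obtained by identifying their triangles in such a way that $p_1$ and $p_2$ remain distinct. The common triangle is denoted by $\Delta_0$. This is the operation of Bendali et al. (2002, Section 3.1). Every triangle of $G$ lies in $G_1$ or $G_2$, so a site of $G_k$ disjoint from $S_k$ is still a site of $G$.

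Let $a^1$ and $a^2$ be proper facet vectors of $G_1$ and $G_2$, with values $\rho_1>0$ on $S_1$ and $\rho_2>0$ on $S_2$. Their *mixed constraint* is

$$\Big(\frac{a^1}{\rho_1}+\frac{a^2}{\rho_2}-\chi^{\Delta_0}\Big)x\ \le\ \frac{\lambda(a^1)}{\rho_1}+\frac{\lambda(a^2)}{\rho_2}-2. \tag{1}$$

**Theorem 3.1** (Bendali et al., 2002, Theorems 3.3, 3.4 and 4.2).

(i) *The facet inequalities of $G_1$ and $G_2$ and the mixed constraints describe $P_\Delta(G)$. Every mixed constraint defines a facet.*

(ii) *For $k=1,2$, scale the proper facet inequalities of $G_k$ that are positive on $S_k$ to have coefficient 1 there. If both resulting systems are TDI, then so is their union with the mixed constraints.*

**Lemma 3.2.** *There is a constant $C$ such that, if $G\in\Gamma$ is built from $k$ copies of $W_9$, $B_2$ and $B_3$, then $P_\Delta(G)$ has at most $C^k$ facets and its facet vectors have entries of absolute value at most $C^k$.*

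**Proof:** Let $\phi$ denote the number of facets, and $M$ the largest absolute value of an entry of a facet vector. By Theorem 3.1(i), a 3-sum satisfies

$$\phi(G)+1\le(\phi(G_1)+1)(\phi(G_2)+1),\qquad M(G)\le M(G_1)M(G_2). \tag{2}$$

For the second inequality, multiply (1) by $\rho_1\rho_2$. Its left-hand vector becomes $\rho_2a^1$ on $E_1$ and $\rho_1a^2$ on $E_2$. The lemma follows by induction. ∎

We shall use two kinds of chains.

The graph $D_\rho^k$ consists of $k$ copies of $B_\rho$, where the heavy site of each copy is summed with the light site of the next. Give the $i$th copy $\rho^{i-1}$ times the vector of Lemma 2.3. These weights agree on the common triangles, and by Theorem 3.1(i) they form a proper facet vector. Its values on the two unused sites are 1 and $\rho^k$. We again call these sites *light* and *heavy*.

The graph $R_n$ consists of copies $W^1,\dots,W^n$ of $W_9$, each with two chosen disjoint sites. The second site of $W^i$ is summed with the first site of $W^{i+1}$. The polytope $P_\Delta(W_9)$ is described by the trivial and triangle inequalities and the facet inequality $x(E(W_9))\le13$, and this system is TDI (Euler and Mahjoub, 1991; Mahjoub, 1995). By Theorem 3.1, the trivial and triangle inequalities together with

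$$x\big(E(W^i)\cup\dots\cup E(W^j)\big)\le 11(j-i)+13,\qquad 1\le i\le j\le n, \tag{3}$$

form a TDI system for $P_\Delta(R_n)$. In particular, $s(R_n)=O(n^2)$.

### 3.2. Trees of 3-sums and their normal cones

Let $\mathcal T$ be a tree with at least two nodes. For each node $u$, take a graph $K_u$ with edge set $E_u$ and with disjoint sites $S_{uv}$, one for each neighbor $v$ of $u$. Let $p_{uv}$ be the free edge of $S_{uv}$. For every edge $uv$ of $\mathcal T$, form a 3-sum at $S_{uv}$ and $S_{vu}$, with common triangle $\Delta_{uv}$. Let $G=(V,E)$ be the result.

Every triangle of $G$ lies in some $K_u$. For $u\ne v$, the set $E_u\cap E_v$ is $\Delta_{uv}$ if $u$ and $v$ are adjacent, and is empty otherwise. Below, $\sum_{uv}$ runs over the edges of $\mathcal T$.

The next lemma extends the validity of mixed constraints, and has essentially the same proof.

**Lemma 3.3.** *Let $w^u\in\mathbb R^{E_u}$ be nonnegative on the edges $p_{uv}$, and let $\theta_{uv}\le\min\{w^u(p_{uv}),w^v(p_{vu})\}$. Then*

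$$\lambda_G\Big(\sum_u w^u-\sum_{uv}\theta_{uv}\chi^{\Delta_{uv}}\Big)\le\sum_u\lambda_{K_u}(w^u)-2\sum_{uv}\theta_{uv}.$$

**Proof:** Let $T$ be triangle-free in $G$. Put $\varepsilon_{uv}=1$ if $p_{uv}\notin T$ and $|T\cap\Delta_{uv}|\le1$, and $\varepsilon_{uv}=0$ otherwise. As $p_{uv}\ne p_{vu}$, we have

$$\varepsilon_{uv}+\varepsilon_{vu}\ge2-|T\cap\Delta_{uv}|\ge0.$$

Adding to $T\cap E_u$ all edges $p_{uv}$ with $\varepsilon_{uv}=1$ creates no triangle in $K_u$. Hence

$$\sum_u\big(\lambda_{K_u}(w^u)-w^u(T)\big)\ \ge\ \sum_{uv}\big(\varepsilon_{uv}w^u(p_{uv})+\varepsilon_{vu}w^v(p_{vu})\big)\ \ge\ \sum_{uv}\theta_{uv}\,(2-|T\cap\Delta_{uv}|).$$

Rearranging gives the lemma. ∎

Now fix, for each $u$, a proper facet vector $a^u$ of $K_u$ with a positive value $\rho_{uv}$ on each site $S_{uv}$. Define the good sets of $K_u$ as in Lemma 2.2. Let $\mathcal F$ be the family of all $T\subseteq E$ such that $T\cap E_u$ is good for every $u$. Its members are triangle-free.

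**Theorem 3.4.** *The family $\mathcal F$ is nonempty. All its members are optimal for a vector $w\in\mathbb R^E$ if and only if*

$$w=\sum_u t_ua^u-\sum_{uv}\theta_{uv}\chi^{\Delta_{uv}} \tag{4}$$

*with*

$$t_u\ge0,\qquad \theta_{uv}\le\min\{\rho_{uv}t_u,\ \rho_{vu}t_v\}. \tag{5}$$

*The representation (4) is unique, and $w$ is integer if and only if $t$ and $\theta$ are.*

**Proof:** For a subtree $U$, let $E_U=\bigcup_{u\in U}E_u$. A subset of $E_U$ whose intersection with each $E_u$, $u\in U$, is good extends to a member of $\mathcal F$. Indeed, the other graphs can be added one at a time. Each meets the preceding ones in a single triangle, on which Lemma 2.2(i) lets us prescribe the pair of edges. In particular, $\mathcal F\ne\emptyset$.

If (4) and (5) hold, then every member of $\mathcal F$ attains the bound of Lemma 3.3, applied with $w^u=t_ua^u$. This proves sufficiency.

**Claim 1.** *A vector $w$ that gives the same weight to all members of $\mathcal F$ has the form (4).*

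**Proof:** We use induction on the size of a subtree $U$ such that $w$ vanishes outside $E_U$. If $U$ has one node, the claim follows from the extension property and Lemma 2.2(ii).

Otherwise, let $v$ be a leaf of $U$, let $u$ be its neighbor in $U$, and put $\Delta=\Delta_{uv}$. Two good sets of $K_v$ that agree on $\Delta$ extend to members of $\mathcal F$ that agree on $E_{U-v}$. Hence, for a good set $T$ of $K_v$, the number $w(T\setminus\Delta)$ depends only on $T\cap\Delta$.

The three pairs of edges of $\Delta$ have linearly independent incidence vectors. So there is a vector $z\in\mathbb R^{E_v}$ that equals $w$ on $E_v\setminus\Delta$ and gives weight zero to all good sets of $K_v$. By Lemma 2.2(ii), $z$ has the form (4). The vector $w-z$ vanishes outside $E_{U-v}$ and is constant on $\mathcal F$, so the induction hypothesis applies to it. ∎

**Claim 2.** *In (4), $w$ determines $t$ and $\theta$, and these are integer if $w$ is.*

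**Proof:** On the edges of $K_u$ outside the triangles $\Delta_{uv}$, we have $w=t_ua^u$. Every value of $a^u$ occurs on these edges, because $a^u$ is constant on each site. As these values are coprime, $t_u$ is determined, and is integer if $w$ is. The same then holds for $\theta_{uv}$, since $w$ equals $\rho_{uv}t_u+\rho_{vu}t_v-\theta_{uv}$ on $\Delta_{uv}$. ∎

It remains to prove (5) when all members of $\mathcal F$ are optimal for $w$. Write $S_{uv}=\{p,d,d',f,f'\}$.

By Lemma 2.2(i) and the extension property, some member of $\mathcal F$ avoids $d$. It contains $f$, since otherwise $f$ could be added to its part in $K_u$. Hence $\rho_{uv}t_u=w(f)\ge0$.

Likewise, some member of $\mathcal F$ avoids $f$, and therefore contains $d$. Exchanging $d$ for $f$ keeps it triangle-free, so $w(d)\ge w(f)$. This says that $\theta_{uv}\le\rho_{vu}t_v$. The other bound follows by symmetry. ∎

For a nonnegative integer vector $t$, let $w_t$ be the vector (4) with $\theta_{uv}=\min\{\rho_{uv}t_u,\rho_{vu}t_v\}$. Put $\delta_{uv}(t)=\rho_{uv}t_u-\rho_{vu}t_v$.

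**Corollary 3.5.** *The vector $w_t$ has a splitting if and only if there is an integer vector $t'\notin\{0,t\}$, with $0\le t'\le t$, such that $\delta_{uv}(t')$ lies in the closed interval with ends $0$ and $\delta_{uv}(t)$ for every edge $uv$ of $\mathcal T$.*

**Proof:** Put $t''=t-t'$. The condition on $\delta_{uv}(t')$ says that $\delta_{uv}(t')\,\delta_{uv}(t'')\ge0$. This is equivalent to

$$\min\{\rho_{uv}t'_u,\rho_{vu}t'_v\}+\min\{\rho_{uv}t''_u,\rho_{vu}t''_v\}=\min\{\rho_{uv}t_u,\rho_{vu}t_v\}. \tag{6}$$

If it holds for all edges, then $w_t=w_{t'}+w_{t''}$. This is a splitting, because the members of $\mathcal F$ are optimal for both parts.

Conversely, the members of $\mathcal F$ are optimal for both parts of any splitting of $w_t$. By Theorem 3.4, the parts are given by integer solutions $(t',\theta')$ and $(t'',\theta'')$ of (5), with $t'+t''=t$. The sum $\theta'_{uv}+\theta''_{uv}$ equals the right side of (6) and is at most the left side. The left side never exceeds the right side. So (6) holds, and the parts are $w_{t'}$ and $w_{t''}$. As they are nonzero, $t'\notin\{0,t\}$. ∎

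## 4. Total dual integrality

### 4.1. A composition rule for integral systems

Let $G$ be a 3-sum of $G_1$ and $G_2$, as in Section 3.1. An irreducible vector $a$ of $G_k$ is *active* if $a(p_k)>0$. Let $\nu_k$ be the number of active vectors of $G_k$, and let $q_k\ge1$ be their largest entry on $p_k$.

**Theorem 4.1.** *Every irreducible vector of $G$ is an irreducible vector of $G_1$ or $G_2$, or has the form*

$$\sum_{i=1}^{\ell_1}a^i+\sum_{j=1}^{\ell_2}b^j-\min\Big\{\sum_i a^i(p_1),\ \sum_j b^j(p_2)\Big\}\,\chi^{\Delta_0}, \tag{7}$$

*where $1\le\ell_1\le q_2$, $1\le\ell_2\le q_1$, and the $a^i$ and $b^j$ are active vectors of $G_1$ and $G_2$, respectively, with repetitions allowed. Consequently,*

$$s(G)\le s(G_1)+s(G_2)+\binom{\nu_1+q_2}{q_2}\binom{\nu_2+q_1}{q_1}. \tag{8}$$

When $q_1=q_2=1$, the rule mixes one inequality of each piece, as in Theorem 3.1.

**Proof:** Let $w$ be irreducible for $G$. We first distribute $w$ between the pieces, a device also used by Barahona et al. (1994) and Bendali et al. (2002).

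**Claim 1.** *There are an integer $\theta\ge0$ and integer vectors $w^k$ on $E_k$, with $w^1(p_1)=w^2(p_2)=\theta$, such that*

$$w=w^1+w^2-\theta\chi^{\Delta_0},\qquad \lambda_G(w)=\lambda_{G_1}(w^1)+\lambda_{G_2}(w^2)-2\theta .$$

**Proof:** Write $\Delta_0=\{p_1,p_2,e_0\}$, and let $\xi,\zeta,\eta\in\{0,1\}$. Let $\alpha(\xi,\eta)$ be the largest $w$-weight of a triangle-free subset of $E_1\setminus\{p_1\}$ with $x(p_2)=\xi$ and $x(e_0)=\eta$. Let $\beta(\zeta,\eta)$ be the largest $w$-weight, not counting $e_0$, of a triangle-free subset of $E_2\setminus\{p_2\}$ with $x(p_1)=\zeta$ and $x(e_0)=\eta$.

These two ground sets cover $E$ and share only $e_0$. Every triangle except $\Delta_0$ lies in one of them. Hence

$$\lambda_G(w)=\max\{\alpha(\xi,\eta)+\beta(\zeta,\eta)\mid \xi\zeta\eta=0\}.$$

Put

$$\alpha_0=\max_\xi\alpha(\xi,0),\qquad \theta=\max\{0,\ \alpha(1,1)-\alpha(0,1)\},\qquad \mu=\alpha_0-\alpha(0,1).$$

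Let $w^k$ equal $w$ on $E_k\setminus\{p_k,e_0\}$, and set $w^k(p_k)=\theta$, $w^1(e_0)=w(e_0)+\mu$ and $w^2(e_0)=\theta-\mu$. The first identity holds.

In $G_k$, the edge $p_k$ can be taken unless both other edges of $\Delta_0$ are taken. Therefore

$$\lambda_{G_1}(w^1)=\theta+\max_{\xi,\eta}\{\alpha(\xi,\eta)+\mu\eta-\theta\xi\eta\}=\theta+\alpha_0,$$

$$\lambda_{G_2}(w^2)=\theta+\max_{\zeta,\eta}\{\beta(\zeta,\eta)+(\theta-\mu)\eta-\theta\zeta\eta\}.$$

Their sum, less $2\theta$, is the largest of

$$\alpha_0+\max_\zeta\beta(\zeta,0),\qquad \alpha(0,1)+\theta+\beta(0,1),\qquad \alpha(0,1)+\beta(1,1).$$

Since $\alpha(0,1)+\theta=\max_\xi\alpha(\xi,1)$, this is $\lambda_G(w)$. ∎

The next claim is due to Lambert (1987). We include the standard proof.

**Claim 2.** *Take two nonempty lists of positive integers with equal sums, the first with terms at most $q_1$ and the second with terms at most $q_2$. If no nonempty proper sublists have equal sums, then the first list has at most $q_2$ terms and the second at most $q_1$.*

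**Proof:** Start from 0. While terms remain, add an unused term of the first list if the current total is at most 0, and otherwise subtract an unused term of the second. The required term exists, since the sums are equal. The totals before the steps are distinct, by the assumption on sublists. Those before an addition lie in $\{1-q_2,\dots,0\}$, and those before a subtraction lie in $\{1,\dots,q_1\}$. ∎

Write $w^k$ as a sum of irreducible vectors of $G_k$ whose values of $\lambda$ add up to $\lambda_{G_k}(w^k)$. List the entries on $p_k$ of the active summands, and let $\sigma_k\ge\theta$ be their sum. By symmetry, assume $\sigma_1\ge\sigma_2$. Append $\sigma_1-\sigma_2$ dummy terms, each equal to 1, to the second list. Then divide the two lists into minimal groups with equal sums.

For each group containing a summand of $w^2$, form the vector (7) from the summands in the group. By Claim 2, it satisfies the bounds on $\ell_1$ and $\ell_2$. In each of these vectors the minimum equals $\sum_jb^j(p_2)$, so the minima add up to $\sigma_2$.

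Thus $w$ is the sum of these vectors, the unused summands of $w^1$ and $w^2$, and $\sigma_2-\theta$ copies of $\chi^{\Delta_0}$. All these terms have one of the forms in the theorem, since $\chi^{\Delta_0}$ is a facet vector of $G_1$. By Lemma 3.3 and subadditivity, their values of $\lambda_G$ add up to at most

$$\lambda_{G_1}(w^1)+\lambda_{G_2}(w^2)-2\sigma_2+2(\sigma_2-\theta)=\lambda_G(w).$$

Hence a nonzero term $z$ satisfies $\lambda_G(z)+\lambda_G(w-z)=\lambda_G(w)$. As $w$ is irreducible, $w=z$. Counting multisets gives (8). ∎

### 4.2. Lower bounds

We now show that the additional inequalities of Theorem 4.1 cannot be avoided.

**Lemma 4.2.** *Let $G$ be a 3-sum of a graph $K$ and $W_9$. Let $p$ be the free edge of the site of $K$, and let $N$ be the set of the 15 edges of $G$ outside $K$. Let $a$ be an irreducible vector of $K$ that is not of the form $\chi^{\{e\}}$. Then, for every integer $t$ with $0\le t\le a(p)$, the vector $w=a+t\chi^N$ is irreducible for $G$.*

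**Proof:** Let the wheel have center $o$ and cycle $v_0,\dots,v_8$, with $\Delta_0=\{ov_0,ov_8,v_0v_8\}$. Its free edge is $v_0v_8$, so $p$ is $ov_0$ or $ov_8$. Let $\tau_i$ be the triangle on $o,v_{i-1},v_i$, for $1\le i\le8$.

Let $T$ be triangle-free in $K$, and let $J\subseteq N$. The set $T\cup(N\setminus J)$ is triangle-free if and only if $J$ meets $\tau_2,\dots,\tau_7$, meets $\tau_1$ when $ov_0\in T$, and meets $\tau_8$ when $ov_8\in T$. The set $J_0=\{ov_1,ov_3,ov_5,ov_7\}$ has this property for every $T$.

An edge lies in at most two of the $\tau_i$. Hence $|J|\ge3$, and $|J|=3$ is possible only if $ov_0,ov_8\notin T$. In that case $p$ can be added to $T$ in $K$, so $a(T)\le\lambda_K(a)-t$. It follows that

$$\lambda_G(w)=\lambda_K(a)+11t. \tag{9}$$

Suppose that $w=w'+w''$ is a splitting. By Lemma 2.1(iii), some optimal set $T$ for $a$ avoids $ov_8$. By (9), any four edges of $N$ that together meet $\tau_1,\dots,\tau_7$ form a set $J$ for which $T\cup(N\setminus J)$ is optimal for $w$, and hence for $w'$.

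Let $i\le7$ be odd. The six other triangles among $\tau_1,\dots,\tau_7$ fall into three consecutive pairs, and are met by three spokes outside $\tau_i$. Any edge of $\tau_i\cap N$ can serve as the fourth edge of $J$. So $w'$ is constant on $\tau_i\cap N$. An optimal set avoiding $ov_0$ gives the same conclusion for even $i$. Consecutive triangles share an edge of $N$, so $w'$ is constant on $N$.

We may therefore write $w'=a'+t'\chi^N$ and $w''=a''+t''\chi^N$, where $a'+a''=a$. If $T$ is optimal for $a$, then $T\cup(N\setminus J_0)$ is optimal for $w'$ and $w''$. In this set, $T$ can be replaced by any triangle-free set of $K$. Hence $T$ is optimal for $a'$ and $a''$.

Since $a$ is irreducible, we may assume $a'=0$. Then $t'\chi^N$ has an optimal set with 11 edges in $N$. There are triangle-free sets with 0 and with 12 edges in $N$, so $t'=0$. Thus $w'=0$, a contradiction. ∎

For a graph $K$ with a given site, let $K\oplus R_n$ denote a 3-sum at this site and at the first site of $W^1$.

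**Theorem 4.3.** *Let $K$ be a graph with a site, and let $q$ be the largest coefficient of its free edge in the Schrijver system of $P_\Delta(K)$. If $q\ge2$, then*

$$s(K\oplus R_n)\ge\binom{n+q}{q}. \tag{10}$$

*For such a fixed $K$, the polytope $P_\Delta(K\oplus R_n)$ has $O(n^2)$ facets, and $s(K\oplus R_n)=\Theta(n^q)$.*

**Proof:** Let $a$ be an irreducible vector of $K$ with entry $q$ on the free edge. Attach $W^1,\dots,W^n$ one at a time, and let $N_i$ be the set of the 15 edges added with $W^i$. The free edge of the second site of $W^i$ lies in $N_i$. By repeated application of Lemma 4.2, the vector

$$a+t_1\chi^{N_1}+\dots+t_n\chi^{N_n}$$

is irreducible for all integers $q\ge t_1\ge\dots\ge t_n\ge0$. There are $\binom{n+q}{q}$ such sequences, which proves (10).

The bound on facets follows from (2) and (3). Finally, take $G_1=K$ and $G_2=R_n$ in (8). By (3), we have $q_2=1$, $\nu_2\le n+2$ and $s(G_2)=O(n^2)$. So the right side of (8) is $O(n^q)$. ∎

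Thus (8) is attained up to a factor depending only on $K$. For $K=D_2^k$ with its heavy site, Lemma 2.1(ii) gives $q\ge2^k$. Fixing $k$ and letting $n$ grow shows that no polynomial in $s(G_1)$ and $s(G_2)$ bounds $s(G)$. We now let $k$ grow with $n$.

**Theorem 4.4.**

(i) *The maximum of $s(G)$ over the graphs $G\in\Gamma$ with at most $m$ edges is $2^{\Theta(m^2)}$. All these graphs have $2^{O(m)}$ facets.*

(ii) *For infinitely many $m$, there is a graph $G\in\Gamma$ with $m$ edges such that $P_\Delta(G)$ has $m^{O(1)}$ facets, its facet vectors have entries of absolute value $m^{O(1)}$, and $s(G)=m^{\Theta(m)}$.*

*Both lower bounds are attained by graphs built from $B_2$ and $W_9$ alone.*

**Proof:** A graph of $\Gamma$ with at most $m$ edges is built from at most $m$ basic graphs. By Lemma 3.2, it has at most $C^m$ facets. By Lemma 2.1(iv), it satisfies $s(G)\le(2mC^m+1)^m=2^{O(m^2)}$.

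Now let $G=D_2^k\oplus R_n$, where the heavy site of $D_2^k$ is used. This graph has $m=35k+15n+3$ edges. By (10),

$$s(G)\ge\binom{n+2^k}{n}\ge\Big(\frac{2^k}{n}\Big)^n .$$

Taking $k=n$ proves (i).

For (ii), take $k=\lceil2\log_2n\rceil$. Then $m=\Theta(n)$ and $s(G)\ge n^n$. By (2), (3) and Lemma 3.2, there are $O(C^kn^2)=m^{O(1)}$ facets, and $M(G)\le C^k=m^{O(1)}$. Lemma 2.1(iv) gives the matching bound $s(G)\le m^{O(m)}$. ∎

### 4.3. Recognizing the necessary inequalities

The rule of Theorem 4.1 produces all irreducible vectors, but it may produce other vectors too. We show that it is hard to tell which is which. Corollary 3.5 leads to integer constraints with two variables each, a setting in which hardness goes back to Lagarias (1985). Here the constraints must lie on a tree, and we use only powers of 2 and 3 as coefficients.

**Theorem 4.5.** *The following problem is co-NP-complete. Given a graph $G\in\Gamma$ with its decomposition, and a nonzero integer vector $w$ in binary, decide whether $wx\le\lambda(w)$ belongs to the Schrijver system of $P_\Delta(G)$.*

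**Proof:** The graphs of $\Gamma$ have bounded treewidth, so $\lambda$ can be computed in polynomial time by dynamic programming. If $w$ is not irreducible, then it has a splitting in which one part is irreducible. By Lemmas 2.1(iv) and 3.2, this part has polynomial size. Hence the problem is in co-NP.

We reduce from PARTITION (Karp, 1972). Given positive integers with sum $2S$, append two copies of $-S$. This gives nonzero integers $\gamma_0,\dots,\gamma_{n-1}$ with sum zero. A nonempty proper subfamily has sum zero if and only if the PARTITION instance has a solution.

Let $L$ be the least integer with $2^L>\sum_i|\gamma_i|$, and put $Q=3^L$. As $Q$ is odd, there are integers $r_i$ with

$$0<r_i<2^L<Q,\qquad r_iQ^i\equiv\gamma_i\pmod{2^L}.$$

Set $y_n=0$ and $y_i=Qy_{i+1}+r_i$ for $0\le i<n$. Then $y_0=\sum_ir_iQ^i$ is divisible by $2^L$.

We define a tree of 3-sums and a vector $t$ by the following table. Each wheel carries the all-ones facet vector, and each chain carries the facet vector of Section 3.1.

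| Node of $\mathcal T$ | Graph | Attachment | Entry of $t$ |
|---|---|---|---|
| $Y_i$, $0\le i<n$ | $W_9$ | as listed below | $y_i$ |
| $U_i$, $1\le i<n$ | $D_3^L$ | light site to $Y_i$, heavy site to $Y_{i-1}$ | $y_i$ |
| $Z_i$, $0\le i<n$ | $D_3^L$ | heavy site to $Y_i$ | $y_{i+1}+1$ |
| $X$ | $D_2^L$ | heavy site to $Y_0$ | $y_0/2^L$ |

Each wheel has at most three neighbors in the tree, so it has enough disjoint sites. The resulting graph belongs to $\Gamma$ and has $O(nL)$ edges. The entries of $w_t$ have $O(nL)$ bits, and the construction takes polynomial time.

We determine the integer vectors $t'$ with $0\le t'\le t$ that satisfy the interval conditions of Corollary 3.5. Write $y_i'$ and $z_i'$ for their entries at $Y_i$ and $Z_i$, and put $y_n'=0$.

On the tree edges $U_iY_i$ and $XY_0$ we have $\delta(t)=0$. The conditions there are

$$t'_{U_i}=y_i',\qquad y_0'=2^L\,t'_X. \tag{11}$$

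Given (11), the remaining conditions are

$$0\le y_i'-Qy_{i+1}'\le r_i,\qquad 0\le Qz_i'-y_i'\le Q-r_i,\qquad 0\le i<n. \tag{12}$$

For $i=n-1$, the first condition comes from $0\le t'\le t$.

Put $r_i'=y_i'-Qy_{i+1}'$. By (12), the number $Q(z_i'-y_{i+1}')$ lies in $[r_i',\ r_i'+Q-r_i]$. If $0<r_i'<r_i$, this interval contains no multiple of $Q$. So (12) holds if and only if, for each $i$,

$$\text{either}\quad r_i'=0,\ \ z_i'=y_{i+1}',\qquad\text{or}\quad r_i'=r_i,\ \ z_i'=y_{i+1}'+1.$$

Let $I$ be the set of indices of the second kind. It determines $t'$, and

$$y_0'=\sum_{i\in I}r_iQ^i\equiv\sum_{i\in I}\gamma_i\pmod{2^L}.$$

By the choice of $L$, the number $t'_X$ given by (11) is an integer if and only if $\sum_{i\in I}\gamma_i=0$.

Conversely, every $I$ with this property defines an integer vector $t'$ with $0\le t'\le t$ satisfying (11) and (12). We have $t'=0$ exactly when $I$ is empty, and $t'=t$ exactly when $I$ contains all indices. By Corollary 3.5, $w_t$ is irreducible if and only if the PARTITION instance has no solution. ∎

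Theorem 3.1 gives every facet of a graph of $\Gamma$ a short derivation from facets of the basic graphs. Unless NP = co-NP, no composition rule with polynomial-size, efficiently checkable derivations generates exactly the Schrijver systems of these graphs.

## 5. Final remarks

We have shown that, for integral TDI systems, the number of inequalities that must be mixed in a 3-sum is governed by the coefficients on the free edges. Pairwise mixing suffices when these are at most 1. A largest coefficient $q\ge2$ forces $\Theta(n^q)$ inequalities against a chain of $n$ wheels, and repeated sums of fixed graphs force $2^{\Theta(m^2)}$ in the worst case.

The smallest case of our construction is a 3-sum of $B_2$, at its heavy site, with $W_9$. It has 53 edges. Let $a$ be the vector of Lemma 2.3, for which $\lambda(a)=35$, and let $N$ be the set of edges outside $B_2$. The inequalities

$$ax\le35,\qquad ax+2x(N)\le57$$

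are a facet inequality of $B_2$ and twice its mixed constraint with the wheel. Their average is

$$ax+x(N)\le46 .$$

It is redundant, but by Lemma 4.2 it belongs to every integral TDI system.

Our lower bounds do not contradict Theorem 3.1(ii), which allows fractional coefficients. We have also not claimed that the facet inequalities of $B_2$ or $B_3$ alone form TDI systems. We do not know whether a graph can have a facet vector with value at least 2 on a site while its facet inequalities, written with coprime integers, are TDI. If it can, Lemma 4.2 shows that one 3-sum with $W_9$ destroys the latter property. We also leave open whether Theorem 4.5 remains true without $B_3$.
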